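# A Short Proof of the Linear Convergence of the Oblique-Projected Landweber Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johansson, Elfving, Kozlov, Censor and Granlund showed that the diagonally preconditioned projected Landweber method for nonnegative least squares converges linearly under the usual stepsize restriction, for a nonnegative matrix that need not have full rank. We give a short proof of their theorem. A projected step is a convex combination of coordinate restrictions of the unprojected step, and the iteration matrix contracts each of these restrictions. The rate then follows from two lines of inequalities. The proof needs no case distinction, no error bound of Hoffman type, and no prior knowledge that a solution exists. It also removes the sign conditions on the matrix and extends to polyhedral constraints.

**Keywords** Projected Landweber, nonnegative least squares, rank deficiency, linear convergence, convex combination

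## 1 Introduction

The purpose of this note is to simplify the proof of the rate-of-convergence theorem of [Johansson et al., 2004, Theorem 10]. That report studies a projected Landweber method for the constrained least-squares problems that arise in a model of supervised learning. It contains a convergence theorem for convex constraints, which its authors identify as a special case of earlier results. Its main new mathematical result is a linear rate for nonnegativity constraints without a full-rank assumption.

Rank deficiency is the source of the difficulty. The linear part of the iteration is the identity on the null space of the matrix. Unprojected steps are orthogonal to this null space, but projected steps need not be. Johansson et al. distinguish two cases, according to the size of the null-space component of a step, and control one of them through the nonnegativity of the matrix. The approach that is now standard, see, e.g., [Necoara et al., 2019], relies instead on the error bound of Hoffman [1952] for the solution polyhedron.

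We replace both devices by one observation: the projected step lies in the box that has the unprojected step as its diagonal. By convexity it is enough to examine the vertices of this box, and no nonzero vertex can lie in the null space.

Section 2 describes the method and, for completeness, gives the standard convergence argument for solvable problems with convex constraints. Section 3, which does not use that argument, contains the new proof. We obtain the estimate of Johansson et al., with their constant, for the zero initial point. With a constant depending on the data and the initial point, we obtain it for every initial point, provided that the vector $g$ in the estimate is nonzero. This proviso is used in the original proof too, and it cannot be dropped. Earlier work is discussed at the ends of Sections 2 and 3.

## 2 The Oblique-Projected Landweber Method with Convex Constraints

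Let $A$ be a real $m\times n$ matrix with null space $\mathcal N(A)$, and let $b\in R^m$. Let $W$ and $D$ be symmetric positive definite matrices of orders $m$ and $n$, and write $\|r\|_W^2:=r^TWr$. For a nonempty closed convex set $\Omega\subseteq R^n$, the problem is

$$\min\{e(x)\mid x\in\Omega\},\qquad e(x):=\tfrac12\|Ax-b\|_W^2. \tag{1}$$

Throughout, $R^n$ carries the weighted inner product and norm

$$\langle u,v\rangle:=u^TD^{-1}v,\qquad \|u\|:=\langle u,u\rangle^{1/2}.$$

Orthogonality and self-adjointness always refer to this inner product. The nearest-point map $P$ onto $\Omega$ in this norm is the *oblique projection*. We use two textbook properties of it, see, e.g., [Hiriart-Urruty and Lemaréchal, 2001, Chapter A, Section 3]. It is nonexpansive, and a point $z\in\Omega$ equals $P(y)$ if and only if

$$\langle v-z,\;y-z\rangle\le 0\quad\text{for all } v\in\Omega. \tag{2}$$

Put

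$$B:=DA^TWA,\qquad g:=DA^TWb,\qquad L:=\mathcal N(A)^\perp .$$

**Algorithm 1** (Oblique-Projected Landweber Method).

*Initialization:* Choose any $x^0\in\Omega$ and set $y^0:=x^0$.

*Iterative step:* For $k\ge0$,

$$y^{k+1}=(I-B)x^k+g,\qquad x^{k+1}=P(y^{k+1}). \tag{3}$$

The vector $y^0$ has no effect on later iterates, and other choices of it are covered in Corollary 7. A relaxation parameter $\gamma>0$ can be absorbed into $D$, because scaling $D$ does not change $P$. The usual restriction $\gamma<2/\rho(D^{1/2}A^TWAD^{1/2})$ then becomes $\rho(B)<2$, where $\rho$ is the spectral radius.

We record three immediate facts. First, $\langle Bx-g,v\rangle=(Ax-b)^TWAv$, so $Bx-g$ is the gradient of $e$ in our inner product, and

$$g-Bx\in L\quad\text{for all }x\in R^n. \tag{4}$$

Second, since $e$ is convex, $x\in\Omega$ is optimal exactly when $\langle v-x,\,g-Bx\rangle\le0$ for all $v\in\Omega$. By (2),

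$$x\text{ solves (1)}\iff x=P\big((I-B)x+g\big). \tag{5}$$

Third, $B$ is self-adjoint and $\langle Bv,v\rangle=\|Av\|_W^2$. Each eigenvalue $\lambda$ lies in $[0,\rho(B)]$ and so satisfies $(1-\lambda)^2\le1-(2-\rho(B))\lambda$. Hence

$$\|(I-B)v\|^2\le\|v\|^2-(2-\rho(B))\,\|Av\|_W^2\quad\text{for all }v\in R^n. \tag{6}$$

**Theorem 2** *If $\rho(B)<2$ and problem (1) has a solution, then the sequence $\{x^k\}$ of Algorithm 1 converges to a solution.*

**Proof.** For any solution $z$, (5), the nonexpansiveness of $P$ and (6) give

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-(2-\rho(B))\,\|A(x^k-z)\|_W^2. \tag{7}$$

Thus $\{x^k\}$ is bounded and $Ax^k\to Az$. A cluster point $x^*$ therefore lies in $\Omega$ and satisfies $Ax^*=Az$, so it is a solution. By (7) with $z=x^*$, the sequence $\|x^k-x^*\|$ is nonincreasing. It has a subsequence tending to zero, so it tends to zero. ∎

This is [Johansson et al., 2004, Theorem 6], with solvability made explicit. Solvability is not automatic, as $e(x)=x_1^2/2$ on $\{x\in R^2\mid x_1>0,\ x_1x_2\ge1\}$ shows. We claim no novelty for Theorem 2 or its proof; compare Eicke [1992], Piana and Bertero [1997] and Byrne [2002].

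## 3 The Problem with Nonnegativity Constraints

### 3.1 Rate of Convergence

In this subsection we assume the following.

**Condition 3** *The set $\Omega$ is the orthant $\{x\in R^n\mid x\ge0\}$, and $D$ is diagonal.*

Johansson et al. also require $W$ to be diagonal and $A$ to be nonnegative with no zero row. We do not need these assumptions.

Under Condition 3 we have $P(y)=\max(y,0)$, component-wise. For $J\subseteq\{1,\dots,n\}$, let $E_J$ be the matrix that keeps the components with indices in $J$ and sets the others to zero. Since $D$ is diagonal, $E_J$ is an orthogonal projector, and so

$$\|E_Jp\|^2=\langle E_Jp,p\rangle\quad\text{for all }p\in R^n. \tag{8}$$

Two auxiliary propositions precede the theorem.

**Proposition 4** *For $x\in\Omega$ and $p\in R^n$, the vector $P(x+p)-x$ is a convex combination of the vectors $E_Jp$.*

**Proof.** Its $j$-th component is $\max(p_j,-x_j)$, which lies between $0$ and $p_j$. It therefore belongs to the box whose vertices are the $E_Jp$. ∎

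**Proposition 5** *If $\rho(B)<2$, then there is a $q\in(0,1)$, independent of $b$, such that*

$$\|(I-B)E_Jp\|\le q\,\|E_Jp\|\quad\text{for all }J\text{ and all }p\in L. \tag{9}$$

**Proof.** Let $v=E_Jp\neq0$ with $p\in L$. By (8), $v$ is not orthogonal to $p$, so $v\notin\mathcal N(A)$. Hence $\|(I-B)v\|<\|v\|$ by (6). The claim follows because the unit vectors of the finitely many subspaces $E_JL$ form a compact set. ∎

**Theorem 6** *Assume Condition 3 and $\rho(B)<2$, and let $q\in(0,1)$ satisfy (9). Then, for every $b$ and every $x^0\in\Omega$, Algorithm 1 satisfies*

$$\|y^{k+1}-y^k\|\le q\,\|y^k-y^{k-1}\|\quad\text{for all }k\ge1. \tag{10}$$

*The sequences $\{x^k\}$ and $\{y^k\}$ have limits $x^*$ and $y^*$, the vector $x^*$ solves (1), and*

$$\|x^k-x^*\|\le\|y^k-y^*\|\le\frac{q^k}{1-q}\,\|g-Bx^0\|\quad\text{for all }k\ge0. \tag{11}$$

**Proof.** Fix $k\ge1$. Let $p:=y^k-x^{k-1}$ be the unprojected step and $w:=x^k-x^{k-1}$ the projected step. Then $p\in L$ by (4), and $y^{k+1}-y^k=(I-B)w$ by (3). By Proposition 4, $w=\sum_J\alpha_JE_Jp$ with $\alpha_J\ge0$ and $\sum_J\alpha_J=1$. The convexity of $\|\cdot\|^2$, followed by (9) and (8), gives

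$$\|y^{k+1}-y^k\|^2\le\sum_J\alpha_J\|(I-B)E_Jp\|^2\le q^2\sum_J\alpha_J\langle E_Jp,p\rangle=q^2\langle w,p\rangle. \tag{12}$$

Since $x^{k-1}=P(y^{k-1})$ and $x^k=P(y^k)$, we have $\langle w,\,y^{k-1}-x^{k-1}\rangle\le0$ by (2), and $\|w\|\le\|y^k-y^{k-1}\|$. Hence

$$\langle w,p\rangle=\langle w,\,y^k-y^{k-1}\rangle+\langle w,\,y^{k-1}-x^{k-1}\rangle\le\|y^k-y^{k-1}\|^2. \tag{13}$$

This proves (10).

As $y^1-y^0=g-Bx^0$, summing a geometric series shows that $\{y^k\}$ has a limit $y^*$ and gives the second inequality in (11). The first holds with $x^*:=P(y^*)$, because $P$ is nonexpansive. Passing to the limit in (3) yields $y^*=(I-B)x^*+g$, so $x^*$ solves (1) by (5). ∎

The original theorem has $\|g\|$ on the right-hand side and allows any $y^0\ge 0$. That form follows at once.

**Corollary 7** *Assume Condition 3 and $\rho(B)<2$, and run (3) from any $x^0,y^0\in\Omega$. Then $x^k\to x^*$ and $y^k\to y^*$, where $x^*$ solves (1). If $x^0=y^0=0$, or if $g\ne0$, there is a $\tilde q\in(0,1)$ such that*

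$$\max\{\|x^k-x^*\|,\ \|y^k-y^*\|\}\le\frac{\tilde q^{\,k}}{1-\tilde q}\,\|g\|\quad\text{for all }k\ge0. \tag{14}$$

*For $x^0=y^0=0$ one may take $\tilde q=q$. Otherwise $\tilde q$ may depend on $b$, $x^0$ and $y^0$.*

**Proof.** Convergence, and the estimate for $x^0=y^0=0$, are contained in Theorem 6. In general, (11) bounds the left-hand side of (14) by $Cq^k$, where $C:=\|y^0-x^0\|+\|g-Bx^0\|/(1-q)$. If $g\neq0$, choose $\tilde q\in[q,1)$ with $\|g\|/(1-\tilde q)\ge C$. ∎

In the remaining case, $g=0$ with a nonzero start, (14) can be false. For $m=n=1$, $A=W=D=1$, $b=0$ and $x^0=y^0=1$, it reads $1\le0$ at $k=0$. Estimate (11) has no such exception.

**Remark 8** The constant of Johansson et al. is admissible in Theorem 6. A vector supported in $J$ is orthogonal to $E_JL$ exactly when it lies in $\mathcal N(A)$. So $E_JL$ is the subspace they call $Y_J$. For $Y_J\ne\{0\}$, let $\sqrt{1-\sigma_J}$ be the norm of the restriction of $I-B$ to $Y_J$. Then (9) says that $q\ge\max_J\sqrt{1-\sigma_J}$. Their constant [Johansson et al., 2004, eq. (65)] involves a further parameter $\delta\in(0,1]$, and it satisfies

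$$\max_J\Big(1-\frac{\delta\sigma_J}{2(1+\sigma_J)}\Big)>\max_J\Big(1-\frac{\sigma_J}{2}\Big)\ge\max_J\sqrt{1-\sigma_J}.$$

Thus Theorem 6 holds with their constant, and also with a strictly smaller one.

### 3.2 Extension to Polyhedral Constraints

The proof of the original theorem is now complete. We add that the argument is not tied to the orthant or to diagonal $D$. Let

$$\Omega=\{x\in R^n\mid c_i^Tx\le\beta_i,\ i=1,\dots,r\}$$

be nonempty. For $J\subseteq\{1,\dots,r\}$, redefine $E_J$ as the orthogonal projector onto $\{v\mid c_i^Tv=0\text{ for all }i\in J\}$.

**Theorem 9** *For this $\Omega$ and any symmetric positive definite $D$ with $\rho(B)<2$, the conclusions of Theorem 6 hold with a $q\in(0,1)$ that is independent of $b$, $x^0$ and the $\beta_i$.*

**Proof.** Identity (8) and Proposition 5 hold as before. The proof of Theorem 6 therefore applies once Proposition 4 is verified for the new $E_J$.

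Let $x\in\Omega$ and $z(t):=P(x+tp)$ for $t\in[0,1]$. This curve is Lipschitz, and $z(0)=x$. Let $S_J$ be the set of those $t$ for which $J$ is exactly the set of active constraints at $z(t)$. These Borel sets partition $[0,1]$.

If $t\in S_J$ and $v$ is in the range of $E_J$, then $z(t)\pm\varepsilon v\in\Omega$ for small $\varepsilon>0$. Hence (2) gives $E_Jz(t)=E_J(x+tp)$. For $s,t\in S_J$ the difference $z(t)-z(s)$ is in the range of $E_J$, so

$$z(t)-z(s)=E_J\big(z(t)-z(s)\big)=(t-s)E_Jp.$$

The set $S_J$ has at most countably many isolated points, and $z$ is differentiable almost everywhere. Therefore $z'=E_Jp$ almost everywhere on $S_J$. Integration gives $P(x+p)-x=\sum_J|S_J|\,E_Jp$, where the Lebesgue measures $|S_J|$ sum to one. ∎

### 3.3 Relation to Earlier Proofs

The closest work is [Johansson et al., 2004] itself. The plan of proving (10) is theirs, and so are the subspaces $Y_J$. Proposition 5, proved above, is equivalent to their observation that $\sigma_J>0$. From there they decompose each step orthogonally and treat two cases separated by a threshold $\varepsilon$. One case needs a component-wise identity and the gap $\delta$ between the orthant and $\mathcal N(A)$, which is where $A\ge0$ enters. Finally, $\varepsilon$ is tuned to balance the cases. Proposition 4 and the inequalities (12)–(13) replace all of these steps.

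Linear convergence without rank or sign assumptions, including the polyhedral case, is known from the theory of error bounds. See Luo and Tseng [1992], Wang and Lin [2014], [Necoara et al., 2019, Theorem 8 and Section 5.1] and, for piecewise linear averaged operators, van Treek et al. [2025]. The shortest version of this argument known to us has four steps:

1. Show that (1) has a solution $z$, for instance by proving that $A\Omega$ is closed.
2. Apply Hoffman's theorem to the solution set $S=\{x\in\Omega\mid Ax=Az\}$. This gives a constant $\theta$ with $\operatorname{dist}(x,S)\le\theta\|A(x-z)\|_W$ for all $x\in\Omega$.
3. Insert this bound into (7) to contract $\operatorname{dist}(x^k,S)$.
4. Pass from distances to iterates, and bound the initial distance in terms of $g$.

The first two steps rest on theorems about linear inequalities, and the second carries the difficulty. The proof of Theorem 6 needs neither. The only polyhedral fact it uses is that a box is the convex hull of its vertices, and the existence of a solution is one of its conclusions.

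Lins [2022, Theorem 4.2] avoids error bounds by a compactness argument for nonexpansive piecewise affine maps. That argument assumes that the orbit converges and gives an eventual rate with constants depending on the limit. It does not give (10), or a constant that is uniform in $b$ and $x^0$.

Replacing a component-wise clipping by a convex combination of zero-one diagonal matrices is a familiar device. It is used for saturated feedback by Hu and Lin [2001] and for Lipschitz bounds of neural networks by Combettes and Pesquet [2020]. The piecewise affine structure of polyhedral projections behind Theorem 9 is classical, see [Facchinei and Pang, 2003, Chapter 4]. We are not aware of an earlier use of these ideas in the form (12)–(13).

## 4 Conclusions and Discussion

The simplification comes from the choice of the vector to which the convex decomposition is applied. The projected step $w$ is also a convex combination of coordinate restrictions of $y^k-y^{k-1}$, but nothing keeps those restrictions out of $\mathcal N(A)$. The unprojected step $p$ is orthogonal to $\mathcal N(A)$, so each of its nonzero restrictions stays outside $\mathcal N(A)$ and is contracted by $I-B$ when $\rho(B)<2$. The projection inequality (2) then leads back from $p$ to $y^k-y^{k-1}$ with no loss in the constant.
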